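\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Conf}{\mathsf{Conf}}
\newcommand{\minConf}{\ensuremath{\mathsf{minConf}}}
\newcommand{\upConf}{\ensuremath{\mathsf{upConf}}}
\newcommand{\lowConf}{\ensuremath{\mathsf{lowConf}}}
\newcommand{\mixConf}{\ensuremath{\mathsf{mixConf}}}
\newcommand{\PosSLP}{\ensuremath{\mathrm{PosSLP}}}
\newcommand{\NPP}{\ensuremath{\mathrm{NP}^{\mathrm{PosSLP}}}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\AR}{\ensuremath{\forall\mathbb{R}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}

\title{Confidence Minimization over the Viterbi Semiring\\ is $\mathrm{NP}^{\mathrm{PosSLP}}$-Complete}
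\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over the Viterbi semiring with negation $1-x$, an interpretation gives each formula in negation normal form a confidence in $[0,1]$. Pavan, Meel, Vinodchandran and Bhattacharyya showed that the maximum confidence is attained at a rational point of small bit length, and that comparing it with a threshold is NP-complete. Minimization and simultaneous confidence constraints have no such rational witnesses. We determine their complexity.

Deciding whether the minimum confidence of a formula is at most a given rational is complete for \NPP, that is, nondeterministic polynomial time with exact unit-cost arithmetic. So is deciding whether several formulas can simultaneously reach given confidences. With bounds in both directions the problem is complete for the existential theory of the reals \ER, and entailment and equivalence are \AR-complete.

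The main step is a theorem on bounded systems of convex quadratic and logarithmic inequalities that all point in the same direction. If such a system is feasible, then a straight-line program of polynomial size computes a point that satisfies it up to a doubly exponentially small error. This holds even when the feasible region is not convex. It follows that packing disks into a square is in \NPP, and so is not \ER-hard unless $\ER=\NPP$.
\end{abstract}

\section{Introduction}

A logical formula is usually evaluated to true or false. Semiring semantics evaluates disjunction and conjunction by the two operations of a semiring, so that the value can record a cost, an access level, or a degree of confidence~\cite{GKT07,GT17}. Confidence is modelled by the Viterbi semiring $\mathbb V=([0,1],\max,\cdot,0,1)$. An interpretation $\pi$ gives each variable a score in $[0,1]$, the literal $\neg x$ gets the score $1-\pi(x)$, and a formula $\varphi$ gets a value $\Conf(\varphi,\pi)$.

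Pavan, Meel, Vinodchandran and Bhattacharyya~\cite{PMVB23} began the complexity-theoretic study of optimization in this setting. They proved that $\Conf(\varphi,\pi)$ is maximized at fractions whose denominators are at most the size of $\varphi$. Consequently, deciding whether one formula can reach a given confidence is NP-complete, and the maximum can be computed in $\mathrm{FP}^{\mathrm{NP}}$.

In Boolean logic, satisfiability of one formula also settles validity, consistency of a set of formulas, and entailment. Over $\mathbb V$ these are separate problems. How much confidence does a formula have under \emph{every} interpretation? Can a list of confidence requirements be met together? Is one formula always at least as confident as another? The relevant interpretations can now be irrational, or need exponentially many digits. Problems with this behavior often turn out to be complete for \ER\ or its complement. We show that this happens for the third question. The first two are captured exactly by a class that lies between NP and \ER.

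That class is \NPP. The problem \PosSLP\ of Allender, B\"urgisser, Kjeldgaard-Pedersen and Miltersen~\cite{ABKM09} asks whether an arithmetic circuit computes a positive integer. A machine for \NPP\ computes exactly at unit cost but guesses only bits, while a machine for \ER\ may also guess real numbers. To our knowledge, neither inclusion in $\mathrm{NP}\subseteq\NPP\subseteq\ER$ is known to be an equality. The two larger classes lie in the counting hierarchy, by~\cite{ABKM09} and the recent preprint~\cite{OAI26}.

Earlier \PosSLP\ upper bounds combine Newton's method with algebraic separation bounds. Examples are sums of square roots~\cite{Tiw92,ABKM09} and probabilistic polynomial equations~\cite{ESY12}. Hardness for \PosSLP\ is known for recursive Markov chains~\cite{EY09} and semidefinite feasibility~\cite{TV08}. Fuzzy logics with richer connectives are known to express real arithmetic~\cite{MM07}. The work closest to our minimization problem is that of Miltzow and Schmiermann~\cite{MS21}. Under mild conditions, they prove \ER-hardness for systems with addition, one convexly curved inequality, and one concavely curved inequality. They leave open the case in which all curved constraints are concave. Confidence minimization is of this kind. So is disk packing, which is NP-hard~\cite{DFL10} but is not covered by the \ER-completeness theorems for packing in~\cite{AMS20}. We know of no earlier upper bound below \ER\ for either problem.

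\subsection{Our Results}

All formulas are in negation normal form, negation is $1-x$, and thresholds are rational.

\begin{enumerate}
\item Satisfiability of a list of upper bounds $\Conf(\varphi_j,\pi)\le v_j$ is in \NPP. The same holds for a list of lower bounds (Theorem~\ref{thm:upper}). Both follow from a general theorem on short arithmetic programs for one-sided systems (Theorem~\ref{thm:short}).

\item Both problems are \NPP-hard. For upper bounds, hardness holds for a single DNF formula with at most $11$ literal occurrences per term and the fixed threshold $2^{-10}$ (Theorem~\ref{thm:hard}). Thus the decision version of confidence minimization is \NPP-complete.

\item Satisfiability of one upper bound together with one lower bound is \ER-complete. Entailment and equivalence are \AR-complete (Theorems~\ref{thm:mixed} and~\ref{thm:entail}).

\item For convex quadratic polynomials $q_j$, feasibility of $q_1,\dots,q_m\ge0$ is in \NPP, and so is feasibility of $q_1,\dots,q_m\le0$ (Theorem~\ref{thm:quad}). Hence, unless $\ER=\NPP$, concave constraints of this form do not give \ER-hardness, and neither does packing disks into a square (Corollary~\ref{cor:disks}).
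\end{enumerate}

\begin{remark}
The map $x\mapsto-\ln x$ transfers items 1--3 to the tropical semiring on $[0,\infty]$, provided that the negation and the thresholds are transferred with it.
\end{remark}

\noindent{\em Organization.} Section~\ref{sec:prelim} defines the problems and states the results that we cite. Section~\ref{sec:one} proves the \NPP-completeness theorems. Section~\ref{sec:two} treats two-sided constraints and entailment, and Section~\ref{sec:quad} treats quadratic constraints. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

A formula is a binary tree whose internal nodes are labelled $\wedge$ or $\vee$ and whose leaves are literals or the constants $0,1$. An interpretation is a map $\pi:\{x_1,\dots,x_n\}\to[0,1]$. The value $\Conf(\varphi,\pi)$ is obtained by reading $\neg x$ as $1-\pi(x)$, conjunction as product, and disjunction as maximum. We often write $x$ for $\pi(x)$.

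A \emph{monomial} is a product $\prod_i x_i^{a_i}(1-x_i)^{a'_i}$ with nonnegative integer exponents. We identify it with a conjunction of literals, in which a variable may occur repeatedly and with both signs. A DNF formula is a disjunction of monomials. A \emph{proof tree} keeps one child of each $\vee$-node, and so defines a monomial. By distributivity, $\Conf(\varphi,\pi)$ is the largest value of these monomials~\cite{PMVB23}.

\subsection{Decision Problems and Complexity Classes}

\begin{definition}[Confidence constraints]
The input consists of formulas $\varphi_1,\dots,\varphi_m$ and rationals $v_1,\dots,v_m\in[0,1]$. The problem \upConf\ asks for an interpretation $\pi$ with $\Conf(\varphi_j,\pi)\le v_j$ for all $j$. Its special case $m=1$ is \minConf. The problem \lowConf\ has $\ge$ in place of $\le$. In \mixConf, the direction of each inequality is part of the input. Each is a decision problem: we ask only whether $\pi$ exists.
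\end{definition}

\begin{definition}[Entailment]
A formula $\varphi$ \emph{entails} $\psi$ if $\Conf(\varphi,\pi)\le\Conf(\psi,\pi)$ for all $\pi$. Two formulas are \emph{equivalent} if each entails the other.
\end{definition}

A \emph{straight-line program} (SLP) starts from the constant $1$ and applies $+,-,\times,\div$ to earlier values. Its size is the number of operations. An SLP of size $L$ computes rationals of absolute value at most $2^{2^{O(L)}}$. By repeated squaring, $2^e$ has an SLP of size $O(\log(|e|+2))$ for every integer $e$.

The problem \PosSLP\ asks whether a given division-free SLP computes a positive integer. By keeping numerators and denominators apart, an oracle for it compares the values of arbitrary SLPs and detects division by zero~\cite{ABKM09}. The class \ER\ consists of the problems that reduce to the existential theory of the reals, and \AR\ consists of their complements. All reductions are polynomial-time many-one reductions.

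We use the following known results.

\begin{theorem}[\cite{BR10,JPT13}]\label{thm:gap}
Let $S$ be the set of real solutions of a system of polynomial equations and weak inequalities of degree at most two, with rational coefficients and total bit length $L$.
\begin{enumerate}
\item[(a)] If $S\ne\emptyset$, then $S$ has a point whose coordinates have absolute value at most $2^{2^{\poly(L)}}$.
\item[(b)] If $S$ is compact and a coordinate is positive throughout $S$, then that coordinate is at least $2^{-2^{\poly(L)}}$ throughout $S$.
\end{enumerate}
\end{theorem}

Confidence constraints can be written as such systems. Use one variable per node, and express $t=\max(a,b)$ by $t\ge a$, $t\ge b$ and $(t-a)(t-b)=0$. In particular, \mixConf\ is in \ER, and entailment and equivalence are in \AR.

\begin{theorem}[\cite{Bre76}]\label{thm:log}
Let $y$ be a rational with $2^{-2^N}\le y\le2^{2^N}$. A rational within $2^{-2^N}$ of $\ln y$ can be obtained from $y$ and $1$ by $\poly(N)$ arithmetic operations.
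\end{theorem}

This is the arithmetic--geometric mean method, counted in arithmetic operations. After $y$ is scaled into $[1,2]$ by a power of two, $t$ bits of precision take $O(\log t)$ iterations, and each square root takes $O(\log t)$ Newton steps.

\begin{theorem}[\cite{AAM18,SS17}]\label{thm:etr}
The following problems are \ER-complete.
\begin{enumerate}
\item[(a)] Solvability over $[1/2,2]$ of a system of equations of the forms $x=1$, $xy=1$ and $x+y=z$.
\item[(b)] Solvability over $\R$ of a system of strict polynomial inequalities with integer coefficients.
\end{enumerate}
\end{theorem}

We write $|h|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $Q[h]$ for $h^{\top}Qh$.

\section{Computational Complexity of One-Sided Confidence Constraints}\label{sec:one}

In this section we prove that \minConf, \upConf\ and \lowConf\ are \NPP-complete.

\paragraph{An Illustrative Example.}
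The formula $x\vee(\neg x\wedge\neg x)$ has confidence $\max\{x,(1-x)^2\}$. Its minimum is attained at the irrational point $x^*=(3-\sqrt5)/2$. This point is also the \emph{maximizer} of $x^{z_1}(1-x)^{2z_2}$ whenever $z_1,z_2>0$ and $z_1/(z_1+2z_2)=x^*$. So the minimizer of the disjunction maximizes a conjunction of the same terms, taken with real multiplicities. Our upper bound searches for such multiplicities. That search is a convex problem, although the original problem in general is not.

\subsection{An Upper Bound for General Formulae}

\begin{theorem}\label{thm:upper}
\upConf\ and \lowConf\ are in \NPP.
\end{theorem}

\noindent{\em Proof Idea:} By Theorem~\ref{thm:gap}, it suffices to guess an SLP for an interpretation with doubly exponentially small error. We must show that a short SLP exists. Newton's method on the constraints does not give one directly, since it may need a starting point with exponentially many correct digits.

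We take a point that maximizes the product of the slacks. It minimizes a positive combination of the constraint functions, and we guess the weights of this combination in floating point. We then refine the weights by minimizing a convex function $F$. This function may be extremely ill-conditioned. However, along any line its second derivative \emph{in the direction of that line} changes slowly. This lets a Newton method converge superlinearly whenever the error lies between two consecutive eigenvalues of the Hessian at the optimum. There are only polynomially many such ranges.

Several ingredients have precedents. Viewing an equilibrium as the minimum of a convex energy is familiar from rigidity theory~\cite{Con82}. The estimate along lines is a form of the compatibility condition of Nesterov and Nemirovskii~\cite{NN94}. Newton steps restricted to a box were used for matrix scaling in~\cite{ALOW17,CMTV17}. Counting phases by scales is in the spirit of Vavasis and Ye~\cite{VY96}.

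\begin{definition}
Let $\Omega=\R^k\times(0,1)^n$, with points written $w=(u,x)$. A function on $\Omega$ is \emph{admissible} if it has the form
\[
f(u,x)=u^{\top}Hu+2b^{\top}u+c-\sum_{i=1}^n\bigl(a_i\ln x_i+a_i'\ln(1-x_i)\bigr),
\]
where $H$ is symmetric positive semidefinite and all $a_i,a_i'\ge0$. We fix the admissible function
\[
f_0(u,x)=|u|^2-\sum_{i=1}^n\ln\bigl(x_i(1-x_i)\bigr).
\]
\end{definition}

Admissible functions are convex. The function $f_0$ is nonnegative, its sublevel sets are compact, and $\nabla^2f_0\succeq2I$.

\begin{theorem}[Short programs]\label{thm:short}
Let $f_1,\dots,f_m$ be admissible functions whose coefficients are computed by an SLP of size at most $L$, where $L\ge m+k+n$. Let $\sg\in\{+1,-1\}$, let $N\ge1$, and put
\[
\eps=2^{-2^N},\qquad K=\{w\in\Omega:\ \sg f_j(w)\ge-\eps\text{ for }1\le j\le m\}.
\]
Suppose that
\begin{enumerate}
\item[(i)] some $w\in\Omega$ satisfies $\sg f_j(w)\ge0$ for all $1\le j\le m$, and
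\item[(ii)] $f_0\le1/\eps$ on $K$.
\end{enumerate}
Then some point of $K$ is computed by an SLP of size $\poly(L,N)$.
\end{theorem}

\begin{proof}
We only need the program to exist, so its discrete choices may depend on real numbers that it never computes. Call a quantity \emph{tame} if its absolute value is at most $2^{2^{\poly(L,N)}}$, for a polynomial that does not depend on the system. Let $d=m+1$.

Put $\eps_0=2/\eps$ and $\eps_j=\eps$ for $j\ge1$. Define the slacks $s_j(w)=\sg f_j(w)+\eps_j$ for $0\le j\le m$.

\begin{claim}\label{clm:weights}
There is a point $w^*\in K$ such that each $s_j^*=s_j(w^*)$ is positive, both $s_j^*$ and $1/s_j^*$ are tame, and
\[
\sum_{j=0}^m\frac{\nabla f_j(w^*)}{s_j^*}=0.
\]
\end{claim}

\begin{proof}
By (ii), $K$ is compact and $s_0\ge1/\eps$ on $K$. Each $|f_j|$ is at most a tame multiple of $1+f_0$. So all slacks lie in $[0,B]$ on $K$, for a tame $B$. Let $w^*$ maximize $\prod_js_j$ over $K$. By (i) the maximum is at least $\eps^d$, so $s_j^*\ge\eps^d/B^m$ for every $j$. Hence $w^*$ is an interior point of $K$, and the gradient of $\sum_j\ln s_j$ vanishes there.
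\end{proof}

Let $0<\eta\le1/2$ be a precision that we fix later. For each $j$, choose a positive number $\kappa_j$ with
\[
|\kappa_js_j^*-1|\le\eta
\]
that is an integer of $O(\log(1/\eta))$ bits times a power of two. It has an SLP of size $\poly(L,N,\log(1/\eta))$. Define the admissible functions
\[
g_j=\kappa_j(f_j+\sg\eps_j)=\sg\kappa_js_j\qquad(0\le j\le m).
\]
It suffices to compute a point $w\in\Omega$ with $|g_j(w)-\sg|<1$ for all $j$, since all slacks are positive at such a point.

For $z\in\R_{>0}^d$, let $H(z),b(z),c(z),A_i(z),B_i(z)$ be the coefficients of the admissible function $\sum_jz_jg_j$, where $A_i$ and $B_i$ multiply $-\ln x_i$ and $-\ln(1-x_i)$. They are linear in $z$. Because of the term $j=0$, the matrix $H(z)$ is positive definite and $A_i(z),B_i(z)>0$. So $\sum_jz_jg_j$ has a unique critical point $w(z)$, which is its minimizer:
\begin{equation}\label{eq:w}
u(z)=-H(z)^{-1}b(z),\qquad x_i(z)=\frac{A_i(z)}{A_i(z)+B_i(z)}.
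\end{equation}
The second formula is the one used for proof trees in~\cite{PMVB23}, now with real exponents. The minimum value is
\begin{equation}\label{eq:G}
G(z)=c-b^{\top}H^{-1}b+\sum_i\bigl((A_i+B_i)\ln(A_i+B_i)-A_i\ln A_i-B_i\ln B_i\bigr).
\end{equation}
As a minim of linear functions of $z$, the function $G$ is concave. Differentiating gives
\begin{equation}\label{eq:derivs}
\partial_jG=g_j(w(z)),\qquad
\partial_j\partial_lG=-\nabla g_j^{\top}\Bigl(\sum_iz_i\nabla^2g_i\Bigr)^{-1}\nabla g_l,
\end{equation}
where the right side is evaluated at $w(z)$. Now define
\[
F(z)=\tfrac12|z-\mathbf1|^2+\sg\sum_jz_j-G(z).
\]
Its Hessian $F''$ satisfies $F''\succeq I$, and
\begin{equation}\label{eq:grad}
\partial_jF(z)=z_j-1+\sg-g_j(w(z)).
\end{equation}

On the box $Z=[1/2,3/2]^d$ we have $H(z)\succeq(\kappa_0/2)I$ and $A_i,B_i\ge\kappa_0/2$. Hence $u(z)$, $1/x_i(z)$ and $1/(1-x_i(z))$ are tame on $Z$. The matrix inverted in~\eqref{eq:derivs} is at least $\kappa_0I$. So there is a tame $\Lambda\ge4$ with
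\[
I\preceq F''(z)\preceq\Lambda I\qquad(z\in Z).
\]
Each $\kappa_j$ is within a factor $2$ of $1/s_j^*$, so we may choose $\Lambda$ \emph{independently of $\eta$}.

\begin{claim}\label{clm:min}
If $11\eta\sqrt d<1/2$, then $F$ has a critical point $z^\circ$ with $|z^\circ-\mathbf1|\le11\eta\sqrt d$.
\end{claim}

\begin{proof}
Put $z_j^*=1/(\kappa_js_j^*)$, so that $|z_j^*-1|\le2\eta$. By Claim~\ref{clm:weights}, $w(z^*)=w^*$. Also $|g_j(w^*)-\sg|\le\eta$, so~\eqref{eq:grad} gives $|\nabla F(z^*)|\le3\eta\sqrt d$. Since $F''\succeq I$, we have $F>F(z^*)$ on the sphere of radius $9\eta\sqrt d$ about $z^*$. Therefore $F$ has a local minimum inside this sphere.
\end{proof}

The next estimate does not involve $\Lambda$, and this is what makes the method fast.

\begin{claim}\label{clm:line}
If $z\in Z$ and $\|h\|_\infty\le r\le1/20$, then
\[
\frac{1-10r}2\,F''(z)[h]\ \le\ F(z+h)-F(z)-\nabla F(z)\cdot h\ \le\ \frac{1+10r}2\,F''(z)[h].
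\]
\end{claim}

\begin{proof}
Consider the segment $z+th$ for $0\le t\le1$. Since $|th_j|\le2rz_j$, each of $A_i$, $B_i$ and $A_i+B_i$ changes by a factor in $[1-2r,1+2r]$. The same holds for $H$ in the semidefinite order. We show that the second derivative in $t$ of each part of $-G$ is nonnegative and changes by a factor in $[(1+2r)^{-3},(1-2r)^{-3}]$.

For the $i$th summand of~\eqref{eq:G}, put $\alpha=A_i(h)$ and $\beta=B_i(h)$. The negative of its second derivative is
\[
\frac{\alpha^2}{A_i}+\frac{\beta^2}{B_i}-\frac{(\alpha+\beta)^2}{A_i+B_i}
=\frac{(\alpha B_i-\beta A_i)^2}{A_iB_i(A_i+B_i)}.
\]
The numerator is constant along the segment, which proves the assertion for this part.

For the part $c-b^{\top}H^{-1}b$, write $H_t$ and $u_t$ for the values at $z+th$, and put $v_t=H(h)u_t+b(h)$. The derivative of $u_t$ is $-H_t^{-1}v_t$. So the negative of the second derivative of this part is $2v_t^{\top}H_t^{-1}v_t$. From~\eqref{eq:w} we obtain
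\[
H_0(u_t-u_0)=-tv_t,\qquad H_t(u_t-u_0)=-tv_0,
\]
and hence $v_t=H_0H_t^{-1}v_0$. With $y=H_0^{-1/2}v_0$ and $M=H_0^{-1/2}H_tH_0^{-1/2}$, this gives
\[
v_t^{\top}H_t^{-1}v_t=y^{\top}M^{-3}y.
\]
The value at $t=0$ is $|y|^2$, and the eigenvalues of $M$ lie in $[1-2r,1+2r]$. This proves the assertion for this part too.

The rest of $F$ has the constant second derivative $|h|^2$. For $r\le1/20$ we have $(1+2r)^{-3}\ge1-10r$ and $(1-2r)^{-3}\le1+10r$. The claim follows from Taylor's theorem.
\end{proof}

We now fix the parameters. Let
\[
T=C\,d\,\lceil\log_2\log_2\Lambda\rceil,\qquad
\rho_t=10^{-6}(3d)^{t-T}\quad(0\le t\le T),\qquad
\eta=\frac{\rho_0}{11d},
\]
where $C$ is a sufficiently large absolute integer constant. Then $T$ and $\log(1/\eta)$ are $\poly(L,N)$. By Claim~\ref{clm:min}, $|\mathbf1-z^\circ|\le\rho_0$.

Write $E(z)=F(z)-F(z^\circ)$ and $Q=F''(z^\circ)$. Claim~\ref{clm:line}, applied at $z^\circ$, gives
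\begin{equation}\label{eq:EQ}
\tfrac14Q[z-z^\circ]\le E(z)\le Q[z-z^\circ]\qquad\text{whenever }|z-z^\circ|\le1/20.
\end{equation}
Our target error is $E_*=1/(64\Lambda^2)$.

\begin{claim}\label{clm:step}
Let $t<T$, and let $z$ be a rational point with $|z-z^\circ|\le\rho_t$ and $E(z)>E_*$. Let $\lambda_+$ be the least eigenvalue of $Q$ above $E(z)$. Let $\lambda_-$ be the greatest eigenvalue that is at most $E(z)$, or $0$ if there is none. Then $\poly(L,N)$ arithmetic operations turn $z$ into a point $z'$ with $|z'-z^\circ|\le\rho_{t+1}$ such that
\begin{equation}\label{eq:progress}
E(z')<\lambda_-\qquad\text{or}\qquad
\frac{E(z')}{\lambda_+}\le\frac12\left(\frac{E(z)}{\lambda_+}\right)^{5/4}.
\end{equation}
\end{claim}

\begin{proof}
By~\eqref{eq:EQ}, $E(z)$ is smaller than the largest eigenvalue of $Q$, so $\lambda_+$ exists. Put $y=E(z)/\lambda_+$, so that $E_*/\Lambda<y<1$.

Write $z-z^\circ=p+q$, where $p$ is the orthogonal projection onto the eigenspaces of $Q$ with eigenvalue at least $\lambda_+$. By~\eqref{eq:EQ},
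\[
|p|\le\min\{\rho_t,2\sqrt y\},\qquad E(z-p)\le\lambda_-|q|^2\le\lambda_-/2.
\]
Let $r$ be the least power of two that is at least $\min\{\rho_t,2\sqrt y\}$. Then
\[
|p|\le r\le2\rho_t,\qquad r\le3\rho_t^{1/2}y^{1/4}.
\]
Also $1/r$ is tame, so $r$ has a short SLP.

By~\eqref{eq:w} and~\eqref{eq:derivs}, the matrix $F''(z)$ can be computed exactly with polynomially many operations. By~\eqref{eq:grad} and Theorem~\ref{thm:log}, so can a vector $\gamma$ with $\|\gamma-\nabla F(z)\|_1\le E_*$. Let $h$ minimize
\[
\mu(h)=\gamma\cdot h+\frac{1+10r}{2}F''(z)[h]\qquad\text{subject to }\|h\|_\infty\le r.
\]
The program hard-wires which coordinates of $h$ equal $r$ and which equal $-r$. The other coordinates solve a positive definite linear system, so $h$ is computed exactly. Put $z'=z+h$. Then $|z'-z^\circ|\le\rho_t+2\sqrt d\,\rho_t\le\rho_{t+1}$.

We compare $h$ with $-\theta p$, where $\theta=(1-10r)/(1+10r)\ge1-20r$. The two bounds of Claim~\ref{clm:line} give
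\begin{align*}
F(z')-F(z)&\le\mu(h)+rE_*\ \le\ \mu(-\theta p)+rE_*\\
&\le\theta\Bigl(-\nabla F(z)\cdot p+\frac{1-10r}{2}F''(z)[p]\Bigr)+2rE_*\\
&\le\theta\bigl(F(z-p)-F(z)\bigr)+2rE_*.
\end{align*}
Hence $E(z')\le22rE(z)+\lambda_-/2$. If $E(z')\ge\lambda_-$, this implies
\[
E(z')\le44rE(z)\le132\,\rho_t^{1/2}y^{1/4}E(z)\le\tfrac12y^{1/4}E(z).\qedhere
\]
\end{proof}

Start at $z=\mathbf1$ and apply Claim~\ref{clm:step} as long as $E(z)>E_*$. The error decreases at every step. The first alternative in~\eqref{eq:progress} holds at most $d$ times, because it reduces the number of eigenvalues that are at most $E(z)$.

In a run of steps in which the first alternative fails, $\lambda_+$ stays fixed. After $\ell$ steps of such a run,
\[
E(z)/\lambda_+\le2^{-(5/4)^{\ell-1}}.
\]
This ratio exceeds $E_*/\Lambda$ as long as the process continues, so each run has $O(\log\log\Lambda)$ steps. Thus, for a suitable constant $C$, the process stops within $T$ steps.

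At the final point $z$, inequality~\eqref{eq:EQ} gives $|z-z^\circ|\le2\sqrt{E_*}=1/(4\Lambda)$. So $|\nabla F(z)|\le1/4$. Since $z\in Z$, equation~\eqref{eq:grad} gives $|g_j(w(z))-\sg|\le3/4$ for every $j$. Hence $w(z)\in K$, and the program that computes it has size $\poly(L,N)$.
\end{proof}

We can now prove the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L$ be the length of the instance. The \emph{violation} of an interpretation is the largest amount by which it misses a constraint. Apply Theorem~\ref{thm:gap}(b) to the system in which all constraints are relaxed by a variable $\delta\in[0,1]$. It gives a number $\delta_0=2^{-2^{\poly(L)}}$ such that, on a no-instance, every interpretation has violation at least $\delta_0$.

The algorithm guesses an SLP of polynomial size for an interpretation. With the oracle, it checks that the values lie in $[0,1]$, evaluates the formulas, and accepts if the violation is less than $\delta_0$. It never accepts a no-instance. It remains to find a suitable SLP for a yes-instance.

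Fix a solution. Substitute the values of the variables that it sets to $0$ or $1$, and simplify the constants out of the formulas. Discard constraints whose formulas become constant. The remaining formulas are positive on the open cube. So a remaining threshold $v_j=0$ can only be a lower bound, and we discard that constraint too.

The remaining instance has a solution in $(0,1)^n$. Apply Theorem~\ref{thm:gap}(a) with a new variable $y$ and the additional inequalities $yx_i\ge1$ and $y(1-x_i)\ge1$. This gives a solution $\hat x$ in which every literal is at least $\beta=2^{-2^{\poly(L)}}$.

Let $\eps=2^{-2^N}$, where $N=\poly(L)$ is sufficiently large. By Theorem~\ref{thm:log}, short SLPs compute numbers $\theta_j$ within $\eps$ of $-\ln v_j$. We may choose them on either side of $-\ln v_j$.

\smallskip\noindent\emph{Lower bounds.} Choose $\theta_j\ge-\ln v_j$. Let $M_j$ be a proof-tree monomial of $\varphi_j$ that is largest at $\hat x$. Use Theorem~\ref{thm:short} with $\sg=-1$ and the system
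\[
-\ln M_j-\theta_j\le0\quad\text{for each }j,\qquad
-\ln\ell-1/\beta\le0\quad\text{for each literal }\ell.
\]
The point $\hat x$ gives condition (i), and the second family of inequalities gives (ii). At every point of $K$, the confidence of $\varphi_j$ is at least $M_j\ge v_je^{-2\eps}$.

\smallskip\noindent\emph{Upper bounds.} Choose $\theta_j\le-\ln v_j$. Introduce a real variable $u_\nu$ for each node $\nu$ of each formula. Use Theorem~\ref{thm:short} with $\sg=+1$ and the system
\[
\begin{array}{ll}
-\ln\ell-u_\nu\ge0 & \text{if $\nu$ is a leaf with literal $\ell$},\\
u_{\nu_1}-u_\nu\ge0,\quad u_{\nu_2}-u_\nu\ge0 & \text{if }\nu=\nu_1\vee\nu_2,\\
u_{\nu_1}+u_{\nu_2}-u_\nu\ge0 & \text{if }\nu=\nu_1\wedge\nu_2,\\
u_\nu-\theta_j\ge0 & \text{if $\nu$ is the root of $\varphi_j$},\\
u_\nu\ge0,\quad-\ln\ell-\beta\ge0 & \text{for all nodes $\nu$ and literals $\ell$}.
\end{array}
\]
All left sides are admissible. Condition (i) holds at $\hat x$ with $u_\nu=-\ln\Conf(\nu,\hat x)$.

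On $K$, every literal satisfies $-\ln\ell\ge\beta/2$. Applying this to complementary literals shows that every literal is at least $\beta/4$. By induction on the subformula, we also have
\[
-\eps\le u_\nu\le-\ln\Conf(\nu,x)+\eps\cdot\mathrm{size}(\nu),
\]
where $\mathrm{size}(\nu)\le L$ counts its nodes. This gives (ii) for large $N$. At the root it shows that the confidence of $\varphi_j$ is at most $v_je^{(L+2)\eps}$ throughout $K$.

\smallskip
In both cases, we obtain an SLP of size $\poly(L)$ for an interpretation with violation at most $2(L+2)\eps<\delta_0$.
\end{proof}

\subsection{$\mathrm{NP}^{\mathrm{PosSLP}}$-Hardness}

\begin{theorem}\label{thm:hard}
\minConf\ is \NPP-hard, even for DNF formulas with at most $11$ literal occurrences per term and the threshold $2^{-10}$. The problem \lowConf\ is \NPP-hard, even for formulas of bounded size.
\end{theorem}

\noindent{\em Proof Idea:} Inequalities in one direction have to enforce exact arithmetic. The monomials at the leaves of a decision tree always sum to $1$. If we bound them, all from above or all from below, by quantities that also sum to $1$, then every bound is an equality. We use this to simulate products and averages of probabilities. Similar gates appear in the \PosSLP-hardness proofs of~\cite{EY09}.

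\begin{proof}
We reduce from the following problem.

\begin{claim}\label{clm:source}
It is \NPP-hard to decide whether a division-free SLP with input variables has an input in $\{0,1\}^k$ for which all designated outputs are nonnegative.
\end{claim}

\begin{proof}
Fix a nondeterministic polynomial-time oracle machine and its input. Let the input bits of the SLP describe an accepting run, including the queries and the claimed answers. As in the Cook--Levin theorem, consistency of this description is expressed by polynomial equations on these bits and auxiliary bits. Each equation gives two nonnegativity conditions.

Pad each query to a fixed number of instructions. Describe instruction $i$ by selector bits $e_{i,j,l,\circ}$, where $j,l<i$ and $\circ\in\{+,-,\times\}$, of which exactly one is $1$. The recurrence
\[
V_0=1,\qquad V_i=\sum_{j,l,\circ}e_{i,j,l,\circ}\,(V_j\circ V_l)
\]
computes the integer value $V$ of the query. The claimed answer $a\in\{0,1\}$ is correct exactly when $a(V-1)-(1-a)V\ge0$.
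\end{proof}

We build a list of confidence constraints. The symbol $\bowtie$ stands for $\le$ throughout, or for $\ge$ throughout.

A \emph{register} consists of literals $p,p^1,p^0$ and a constant $c_p\in\{1/4,3/16\}$ such that every solution of the constraints satisfies
\[
p\cdot p^1=(1-p)\cdot p^0=c_p.
\]
Here the superscripts are indices. Writing $p_1=p$ and $p_0=1-p$, we have $p_\sigma p^\sigma=c_p$ for $\sigma\in\{0,1\}$. The \emph{content} of the register is $[p]=2p-1$. The condition $[p]\ge0$ can be written as $\neg p\le1/2$ or as $p\ge1/2$, so it is available in both directions.

For a fresh variable $b$, impose
\[
b\vee\neg b\ \bowtie\ 3/4,\qquad b\wedge\neg b\ \bowtie\ 3/16.
\]
In either direction, the solutions are exactly $b\in\{1/4,3/4\}$. So the literals $b,\neg b,b$ form a register with constant $3/16$, whose content is a free choice from $\{-1/2,1/2\}$. Call it a \emph{choice register}. Adding $[o]\ge0$ to one choice register $o$ fixes $[o]=1/2$.

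\begin{claim}\label{clm:gate}
Given registers $p$ and $q$, ten constraints with fresh variables create any one of the registers $p\otimes q$, $p\oplus q$ and $p\ominus q$, with respective contents
\[
\frac{[p][q]}2,\qquad\frac{[p]+[q]}4,\qquad\frac{[p]-[q]}4.
\]
Every solution of the earlier constraints extends uniquely to the new variables.
\end{claim}

\begin{proof}
Let $\chi(\sigma,\tau,\beta)$ be a Boolean function of three bits with exactly four ones. We build a decision tree with a distinct fresh variable at each internal node. The root tests $y$. Its child for outcome $i\in\{0,1\}$ tests $y^i$. The true child of that node is a \emph{special} leaf. The false child is the root of a complete tree of depth two, whose four leaves are labelled by the elements of $\chi^{-1}(i)$.

For each leaf, let $M$ be the conjunction of the literals on its path. Impose
\[
M\bowtie\frac14\quad\text{at the two special leaves},\qquad
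M\wedge p^\sigma\wedge q^\tau\bowtie\frac{c_pc_q}4\quad\text{at the leaf }(\sigma,\tau,\beta).
\]
Since $p$ and $q$ are registers, the second constraint says that $M\bowtie p_\sigma q_\tau/4$. The ten bounds on the leaf monomials sum to $1$, and so do the monomials. So all ten hold with equality. Conversely, the bounds form a positive probability distribution on the leaves. It is realized by a unique assignment, in which each variable is the conditional probability of its true branch.

The special leaves give $y\cdot y^1=(1-y)\cdot y^0=1/4$, so $y$ is a register. Let $\sigma,\tau,\beta$ be independent random bits with means $p$, $q$ and $1/2$. Summing the leaves below the outcome $y=1$ gives
\[
y=\tfrac14+\tfrac12\Pr[\chi=1],\qquad\text{so}\qquad[y]=\Pr[\chi=1]-\tfrac12.
\]
For $\otimes$, let $\chi=1$ exactly when $\sigma=\tau$. For $\oplus$, let $\chi=\sigma$ if $\beta=1$, and $\chi=\tau$ otherwise. For $\ominus$, use $1-\tau$ in place of $\tau$ in the last definition.
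\end{proof}

Represent each value of the SLP in Claim~\ref{clm:source} as $[P]/[D]$, for a pair of registers $(P,D)$ with $[D]>0$. The constant $1$ is $(o,o)$. An input bit is $(b\oplus o,\ o\oplus o)$, where $b$ is a new choice register. The product of $(P,D)$ and $(P',D')$ is $(P\otimes P',\ D\otimes D')$. Their sum is
\[
\bigl((P\otimes D')\oplus(P'\otimes D),\ \ (D\otimes D')\otimes o\bigr),
\]
and their difference is obtained with $\ominus$ in place of $\oplus$. Finally, impose $[P]\ge0$ at each designated output. The constraints are satisfiable exactly when the SLP has a suitable input. This proves hardness of \lowConf\ and \upConf.

It remains to merge the upper bounds into one. Split each constraint on $b\vee\neg b$ into two. Every constraint now has the form $M\le3^j/2^l$, with $M$ a monomial, $0\le j\le2$ and $l\le10$. Add variables $e,s,t$ and the constraints
\[
e\le\tfrac12,\qquad\neg e\le\tfrac12,\qquad
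\neg s\le\tfrac14,\qquad s\wedge t\le\tfrac14,\qquad s\wedge\neg t\le\tfrac12.
\]
Their only solution is $e=1/2$, $s=3/4$, $t=1/3$.

Replace the first two of these by the terms $e^{10}$ and $(\neg e)^{10}$, where exponents now denote repeated conjunction. Replace every other constraint $M\le3^j/2^l$ by the term $M\wedge t^j\wedge e^{10-l}$. Each term has at most $11$ literal occurrences. Requiring all terms to be at most $2^{-10}$ first forces $e=1/2$, then forces the values of $s$ and $t$, and is then equivalent to the original constraints. The disjunction of these terms is the required formula.
\end{proof}

\begin{remark}
Squaring the register $o$ repeatedly $k$ times gives a formula of size $O(k)$ whose unique minimizer has the coordinate $1/2+2^{-2^{k+1}}$. Moreover, an $\mathrm{FP}^{\mathrm{NP}}$ algorithm like that of~\cite{PMVB23} cannot decide \minConf\ unless $\PosSLP\in\mathrm P^{\mathrm{NP}}$.
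\end{remark}

\section{Complexity of Two-Sided Constraints and Entailment}\label{sec:two}

Theorem~\ref{thm:short} needs all inequalities to point in the same direction. We show that one opposite constraint already gives all of \ER. The reductions here are direct encodings of real arithmetic.

\begin{theorem}\label{thm:mixed}
\mixConf\ is \ER-complete, even with just one lower bound, on a monomial, and one upper bound, on a DNF formula.
\end{theorem}

\begin{proof}
We reduce from Theorem~\ref{thm:etr}(a). Represent an unknown $x$ by variables $X=x/8$ and $\tilde X=1/(8x)$. Make a list $M_1,\dots,M_r$ of monomials that contains
\begin{itemize}
\item $X\tilde X$ for each unknown $x$;
\item $X^2$ for each equation $x=1$, and $XY$ for each equation $xy=1$;
\item $sZ\tilde X$ and $(1-s)Z\tilde Y$, with a fresh variable $s$, for each equation $x+y=z$.
\end{itemize}
The original equations correspond to the conditions $M_j=1/64$ for all $j$. In particular, the last two conditions say that $s=x/z$ and $1-s=y/z$. Given $X\tilde X=1/64$, the range condition on $x$ says that $X^3\le1/64$ and $\tilde X^3\le1/64$.

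Require the disjunction of all the $M_j$, $X^3$ and $\tilde X^3$ to be at most $1/64$. Require the conjunction of the $M_j$ to be at least $64^{-r}$. Together these express exactly the conditions above.
\end{proof}

\begin{theorem}\label{thm:entail}
Entailment and equivalence are \AR-complete, even for DNF formulas.
\end{theorem}

\begin{proof}
For monomials $M_j$ and $M_j'$, put
\[
\varphi=\bigwedge_jM_j',\qquad\psi=\bigvee_j\Bigl(M_j\wedge\bigwedge_{l\ne j}M_l'\Bigr).
\]
Then $\Conf(\varphi,\pi)>\Conf(\psi,\pi)$ exactly when $M_j<M_j'$ for all $j$. Also, $\varphi$ entails $\psi$ exactly when $\varphi\vee\psi$ is equivalent to $\psi$. So it suffices to show that solvability of strict inequalities between monomials is \ER-hard.

Take an instance of Theorem~\ref{thm:etr}(b), written as a division-free SLP whose outputs must be positive. Represent each value as $(P-Q)/D$ with $P,Q,D\in(0,1)$. An unknown is represented by three free variables, and the constant $1$ by $(1/2,1/4,1/4)$. Negation exchanges $P$ and $Q$. Sums and products are represented by
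\[
\Bigl(\tfrac{PD'+P'D}2,\ \tfrac{QD'+Q'D}2,\ \tfrac{DD'}2\Bigr)
\qquad\text{and}\qquad
\Bigl(\tfrac{PP'+QQ'}2,\ \tfrac{PQ'+QP'}2,\ \tfrac{DD'}2\Bigr).
\]
This gives a circuit with inputs in $(0,1)$, the constant $1/2$, and product and average gates. We must satisfy a comparison $Q<P$ at each output.

Introduce a variable $e$ with $1-e<e$. For each gate $g$ we use an upper estimate $g^+$ and a lower estimate $g^-$. For the constant $1/2$ these are $e$ and $1-e$. For an input $x$, both are $x$, and we impose $x^2<x$ to force $0<x<1$. For other gates they are fresh variables. If $g=g_1g_2$, impose
\[
g_1^+g_2^+<g^+,\qquad g^-<g_1^-g_2^-.
\]
If $g=(g_1+g_2)/2$, take fresh variables $s,t$ and impose
\[
e\,g_1^+<s\,g^+,\quad e\,g_2^+<(1-s)\,g^+,\quad
t\,g^-<(1-e)\,g_1^-,\quad(1-t)\,g^-<(1-e)\,g_2^-.
\]
Finally, impose $Q^+<P^-$ at each output.

By induction, every solution has $g^-\le g\le g^+$ at all gates, so it satisfies the comparisons. Conversely, suppose that some input satisfies the comparisons. Take $e$ slightly above $1/2$ and process the gates in order. At an average gate put $s=g_1^+/(g_1^++g_2^+)$ and $t=g_1^-/(g_1^-+g_2^-)$. The gate inequalities can then be met with all estimates as close as we like to the true values. Close enough estimates satisfy the output inequalities too.
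\end{proof}

\section{Complexity of Quadratic Constraints and Disk Packing}\label{sec:quad}

Theorem~\ref{thm:short} also applies when there are no logarithms.

\begin{theorem}\label{thm:quad}
Let $q_1,\dots,q_m$ be convex polynomials of degree at most two on $\R^k$, with rational coefficients, and let $\sg\in\{+1,-1\}$. Deciding whether some $u\in\R^k$ satisfies $\sg q_j(u)\ge0$ for all $j$ is in \NPP.
\end{theorem}

\begin{proof}
Let $L$ be the input length. By Theorem~\ref{thm:gap}(a), adding the constraints $-R\le u_i\le R$ does not change feasibility, for a suitable $R=2^{2^{\poly(L)}}$. These constraints are linear, so they have the required form for either sign.

Relax all constraints by a variable $\delta\in[0,1]$, and describe $R$ by repeated squaring. The resulting system has length $\poly(L)$ and a compact solution set. By Theorem~\ref{thm:gap}(b), there is an $N=\poly(L)$ such that feasibility with $\delta=\eps=2^{-2^N}$ implies exact feasibility. Enlarge $N$ so that $k(R+1)^2\le1/\eps$.

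On a yes-instance, Theorem~\ref{thm:short} with $n=0$ gives an SLP of polynomial size for a point that satisfies all constraints up to $\eps$. The algorithm guesses such an SLP and checks it with the oracle.
\end{proof}

\begin{corollary}\label{cor:disks}
Deciding whether disks with given rational radii can be packed into a square with a given rational side is in \NPP. Hence this problem is not \ER-hard unless $\ER=\NPP$.
\end{corollary}

\begin{proof}
The unknowns are the centers $c_i$. Containment in the square is expressed by linear inequalities. Disjointness of the interiors is expressed by $|c_i-c_j|^2-(r_i+r_j)^2\ge0$, whose left side is convex.
\end{proof}

The same bound holds for systems made of linear constraints and constraints $y\le x^2$, a basic instance of the concave case in~\cite{MS21}.

\section{Conclusion}\label{sec:concl}

The complexity of confidence constraints over the Viterbi semiring, with negation $1-x$, depends on their number and direction. One lower bound is NP-complete~\cite{PMVB23}. A list of lower bounds is \NPP-complete, and so is one upper bound or a list of them. Bounds in both directions are \ER-complete.

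We do not know whether disk packing is \NPP-hard. It is also open which other families of convex functions satisfy Theorem~\ref{thm:short}. An answer would bear on other negation functions, and on the concave systems of~\cite{MS21} that our theorem does not cover.

\end{document}
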